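# Learning Conjunctive and Rational Features Efficiently from Diverse Tasks with a Common Input Distribution and Two Examples Each

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in multi-task learning is whether a nonlinear structure shared by many tasks can actually be computed. The known generalization bounds assume that a joint empirical risk can be minimized, although for many natural features even one task is intractable. This paper studies a variant of the SVD procedure of Ando and Zhang in which the learned features are fed back as inputs. We assume that the tasks have a common but arbitrary input distribution, and that they span the shared features: each feature is a linear combination of the task regression functions, of polynomially bounded norm. Each task supplies only two independent examples, with arbitrary bounded label noise.

Our main result is an oracle inequality that compares the learned features with all ratios of low-degree polynomials. It gives polynomial-time algorithms for conjunctions of any length, for constant-depth circuits of AND, OR and exact-count gates that are all spanned, and for one-hidden-layer ReLU networks with shared weights and well-spread task-specific biases. If learning parity with noise is hard, the result covers task families in which no task can be learned efficiently on its own. We also apply it to semi-supervised learning by masked word prediction.

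## 1. Introduction

In many applications we meet a large number of related prediction problems, each with very little data. It is then natural to look for features that all of them use. Ando and Zhang (2005) call this structural learning. Following Baxter (2000), they show that the statistical cost of the shared structure vanishes as the number of tasks grows. Their framework allows an arbitrary parameterized feature map. Their algorithm, SVD-ASO, is restricted to linear projections of a feature map fixed in advance.

This gap between theory and algorithm has persisted. The bounds of Maurer et al. (2016), Tripuraneni et al. (2020) and Aliakbarpour et al. (2024) cover nonlinear features, but they rely on non-convex minimization. The difficulty is real. If the features are conjunctions, a single task can be a DNF formula. Assuming local pseudorandom generators with polynomial stretch, DNF formulas with $\omega(1)$ terms cannot be learned in polynomial time (Daniely and Vardi, 2021).

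Efficient methods are known in more restricted settings. Some learn a linear structure (Kong et al., 2020; Tripuraneni et al., 2021) or a subset of the input coordinates (Bairaktari et al., 2023). Balcan et al. (2015) learn shared conjunctions from tasks that can first be learned one at a time. Ge et al. (2019) and Bakshi et al. (2019) learn two-layer networks with a full-rank output matrix, under symmetric or Gaussian inputs. Daniely (2026) shows that auxiliary labels can make circuits of bounded fan-in learnable. In the last three works, every input carries the labels of all the tasks.

This paper considers tasks that have their own independent samples, as in the analysis of Ando and Zhang. We show that they can make an intractable problem tractable. The two assumptions are that the tasks share an input distribution, and that they are diverse enough to span the shared features. Under these assumptions, two noisy examples from each of polynomially many tasks suffice to learn, in polynomial time and under any input distribution, a representation of:

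- conjunctions of any length, such as the terms of a DNF formula or the leaves of a decision tree;
- all gates of a constant-depth circuit of AND, OR and exact-count gates with unbounded fan-in;
- all Lipschitz functions of a single hidden projection of a one-hidden-layer ReLU network, when the biases are task-specific and well spread.

The procedure is simple. We compute the principal components of the predictors, form low-degree monomials of the input and of these components, and repeat. When the procedure stalls, its features are as accurate as any low-degree rational function, in a weighted sense. This holds at once for every linear combination of the tasks, so we never have to find the combinations that isolate the individual features.

Several ingredients are known. Estimating a covariance operator from products of distinct observations comes from functional data analysis (Yao et al., 2005), and is used for small tasks by Kong et al. (2020). Testing a residual against functions of the predictor itself is the idea of multicalibration (Hébert-Johnson et al., 2018). Our stopping condition is a form of the low-degree multicalibration of Gopalan et al. (2022), and Globus-Harris et al. (2023) relate such conditions to boosting. Clearing denominators to fit a rational function goes back at least to Levy (1959). What we add is a way to reach the stopping condition in the space of tasks, where no predictor can be estimated individually, together with the oracle inequality and its consequences. To our knowledge, no distribution-free polynomial-time algorithm was known for the classes above in this sampling model.

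Section 2 describes the problem. Section 3 gives the algorithm and the main theorem, which Section 4 applies to specific structures. Section 5 treats semi-supervised learning, and Section 6 discusses the role of each assumption. The proofs are in Appendix A.

## 2. The Structural Learning Problem with Nonlinear Features

### 2.1 Many small tasks

Let $D$ be an unknown distribution on the unit ball of $\mathbb R^p$. Boolean inputs in $\{0,1\}^p$ are divided by $\sqrt p$ before they are given to the algorithm. A task $t$ is drawn from an unknown distribution $\mathcal T$. An example of task $t$ is a pair $(X,Y)$ with

$$X\sim D,\qquad Y\in[-1,1],\qquad \mathbf E[Y\mid X=x,\,t]=f_t(x).$$

Nothing else is assumed about the noise. In particular the labels may be binary.

The learner sees independent tasks, each through two independent examples. It never sees $t$ itself. A fixed list of tasks with larger samples is a special case, obtained by taking $\mathcal T$ uniform on the list.

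The output is a feature map $\Psi$. It is used for a target task with the same input distribution, by fitting a linear predictor on $\Psi$. The target need not be drawn from $\mathcal T$. By the squared error of a predictor we mean its mean squared distance from the regression function under $D$.

### 2.2 Features spanned by the tasks

Let $\mathcal H=L_2(\mathcal T)$. For $g\in\mathcal H$, define the combination of tasks

$$z_g(x)=\mathbf E_t[g(t)f_t(x)].$$

**Definition 1** *A function $z$ is $B$-spanned by the tasks if $z=z_g$ almost everywhere under $D$, for some $g$ with $\|g\|\le B$.*

The usual diversity condition implies this. Suppose that $z=(z_1,\dots,z_h)$ is a vector of shared features, and that

$$f_t(x)=v_t^Tz(x),\qquad \Sigma=\mathbf E_t[v_tv_t^T]\succeq B^{-2}I, \tag{1}$$

where $\Sigma$ is finite. Then $g(t)=(\Sigma^{-1}v_t)_u$ satisfies $z_g=z_u$ and $\|g\|^2=(\Sigma^{-1})_{uu}\le B^2$.

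The definition also tolerates irrelevant tasks. If (1) holds on a fraction $\alpha$ of the tasks and the rest are arbitrary, we restrict $g$ to that fraction and divide it by $\alpha$. The features are then $(B/\sqrt\alpha)$-spanned.

Following the duality noted by Ando and Zhang, we regard an input $x$ as a function on tasks. We write $F(x)\in\mathcal H$ for the function $t\mapsto f_t(x)$. Then

$$\|F(x)\|\le1,\qquad z_g(x)=\langle g,F(x)\rangle .$$

The *rank* of the task family is the dimension of the span of the vectors $F(x)$. It may be infinite. Under (1) it is at most $h$.

### 2.3 Why learned features should be reused

The main idea can be seen on one conjunction $z$. Let $a(x)$ be the number of its literals that $x$ violates. Then $a$ is affine and non-negative, and $az=0$.

Let $\hat z$ be any estimate of $z$, and suppose that the residual $z-\hat z$ is orthogonal to the three functions $1$, $\hat z$ and $a\hat z$. The last condition reads $\mathbf E[a\hat z^2]=0$, so $\hat z$ vanishes wherever $z$ does. The other two then give

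$$0=\mathbf E[(z-\hat z)(1-\hat z)]=\mathbf E[z(1-\hat z)^2].$$

Hence $\hat z=z$.

Now suppose that $z$ is spanned by the tasks, and that $\hat z$ is the same combination of their current predictors, which are linear in $\Psi$. The learner knows neither this combination nor $a$. However, all three test functions are quadratic polynomials in $(x,\Psi(x))$. So as long as $\hat z\ne z$, some quadratic monomial is correlated with the task residuals, and adding the monomials as features improves the fit.

## 3. Algorithms

### 3.1 Dimension reduction with two examples per task

Consider a feature map $\phi$ with second moment matrix $C$. In whitened coordinates, the least squares predictor of task $t$ is $C^{-1/2}\mathbf E[f_t(X)\phi(X)]$. We cannot estimate this vector from two examples. We can estimate its second moment over tasks, because

$$K:=\mathbf E\big[Y_1Y_2\,\phi(X_1)\phi(X_2)^T\big]=\mathbf E_t\Big[\mathbf E[f_t(X)\phi(X)]\;\mathbf E[f_t(X)\phi(X)]^T\Big]. \tag{2}$$

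The principal components of the predictors are thus the leading eigenvectors of $C^{-1/2}KC^{-1/2}$.

### 3.2 Structure optimization with feedback

The procedure in Figure 1 repeats this step. It clips the features to the unit ball, so that their monomials stay bounded. It also keeps at most $j$ components in round $j$, so that the dimension grows slowly.

Given a degree $d\ge1$, an accuracy $\delta\in(0,1)$ and a failure probability $\beta\in(0,1)$, let

$$\kappa=3^{d+1},\quad T=\Big\lceil\frac4{\delta^2}\Big\rceil,\quad \lambda=\frac{\delta^2}{16\kappa T},\quad \tau=\frac{\lambda\delta^2}{32T},\quad m=\Big\lceil\tau^{-2}\big(1+\sqrt{2\ln(2T/\beta)}\big)^2\Big\rceil .$$

> **Parameters:** $d,\delta,\beta$, and an upper bound $r\in\{1,2,\dots,\infty\}$ on the rank
>
> **Initialize:** $s_0=0$, and $\Psi_0$ the empty feature vector
>
> **for** $j=1$ **to** $T$ **do**
>
> 1. Let $\phi(x)=\kappa^{-1/2}\,(1,x,\Psi_{j-1}(x))^{\otimes(d+1)}$.
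> 2. Draw $m$ new tasks with examples $(X_1^\ell,Y_1^\ell),(X_2^\ell,Y_2^\ell)$. With $\phi_i^\ell=\phi(X_i^\ell)$, let
> $$\hat C=\frac1m\sum_\ell\phi_1^\ell(\phi_1^\ell)^T+\lambda I,\qquad \hat K=\frac1{2m}\sum_\ell Y_1^\ell Y_2^\ell\big(\phi_1^\ell(\phi_2^\ell)^T+\phi_2^\ell(\phi_1^\ell)^T\big)+\tau I .$$
> 3. Compute the $k_j=\min(j,r)$ leading eigenpairs $(\sigma_i,e_i)$ of $\hat C^{-1/2}\hat K\hat C^{-1/2}$. Let $s_j=\sum_i\sigma_i$.
> 4. If $s_j\le s_{j-1}+\delta^2/2$, **return** $\Psi=\Psi_{j-1}$.
> 5. Let $\Theta$ have rows $\sqrt{\max(\sigma_i,0)}\;e_i^T\hat C^{-1/2}$, and let $\Psi_j(x)=\Theta\phi(x)/\max(1,\|\Theta\phi(x)\|)$.
>
> **endfor**, and report failure

Figure 1: SVD-based structure optimization with feedback

The procedure uses at most $Tm=O(\kappa^2\delta^{-18}\ln(2T/\beta))$ tasks. Its running time, and the time to evaluate $\Psi$, are polynomial in this number and in $(p+T)^{d+1}$. We count arithmetic operations and treat a symmetric eigendecomposition as a polynomial-time step. No eigenvalue gap is needed.

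### 3.3 An oracle inequality

For a polynomial $P(x,\psi)$ of degree at most $d$, let $|P|$ be the least Euclidean norm of a tensor $A$ with $P=\langle A,(1,x,\psi)^{\otimes d}\rangle$. This is a norm. If $P$ is a product of at most $d$ affine functions, then $|P|$ is at most the product of the Euclidean norms of their coefficient vectors.

**Theorem 2** *Let $D$ and $\mathcal T$ be arbitrary, as in Section 2.1, and let $r$ be at least the rank of the task family. With probability at least $1-\beta$, the procedure in Figure 1 returns a map $\Psi$ with at most $\min(r,T)$ coordinates and the following property.*

*There is a linear map $g\mapsto c_g$ on $\mathcal H$ with $\|c_g\|\le\|g\|$ such that, for all $B\ge1$, all $g$ with $\|g\|\le B$, and all polynomials $P,Q$ of degree at most $d$ with $Q\ge1$,*

$$\mathbf E\big(z_g-c_g^T\Psi\big)^2\;\le\;\mathbf E\Big[Q\Big(z_g-\frac PQ\Big)^2\Big]+2\sqrt\kappa\,\delta B^2\big(|P|+|Q|\big). \tag{3}$$

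*Here $P$ and $Q$ are evaluated at $(X,\Psi(X))$, and the expectations are over $X\sim D$.*

We postpone the proof and look first at what the theorem says. With $Q=1$ it is a guarantee for polynomial regression. The gain comes from the denominator. A conjunction requires a polynomial of high degree, but it is close to $1/(1+\Lambda a^2)$ for large $\Lambda$, and $\Lambda$ affects the cost only polynomially.

The polynomials may also depend on $\Psi$, so a feature can be built from features that are already accurate. The algorithm knows none of $g$, $P$ and $Q$.

## 4. Learnable Structures

In this section and the next, $\epsilon,\beta\in(0,1/2)$ and $B\ge1$.

### 4.1 Conjunctions and counting circuits

A *counting gate* is a function $\mathbf 1[a=0]$ or $\mathbf 1[a\ne0]$, where $a$ is an affine function of the input bits and of earlier gates, with integer coefficients. Its *weight* is the sum of the absolute values of these coefficients, including the constant term.

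AND and OR gates of any fan-in are counting gates, and so is the test that exactly $j$ of a set of bits are on. A conjunction of input literals has depth one and weight at most $2p$.

**Corollary 3** *Let $B\ge p$. Consider a circuit on $\{0,1\}^p$ of depth $L$, in which every gate is a counting gate of weight at most $B$ and is $B$-spanned by the tasks. Run the procedure with any valid rank bound $r$, with $d=2$, and with*

$$\delta=B^{-2}\big(\epsilon/(32B^2)\big)^{2^L}.$$

*With probability at least $1-\beta$, every gate is within squared error $\epsilon$ of a linear function of $\Psi$.*

For fixed $L$ the cost is polynomial. Under the diversity condition (1), a target then needs about as many labels as it would if the features were known.

**Corollary 4** *Fix $L$ and let $B\ge\max(p,h)$. Suppose that (1) holds, where $z_1,\dots,z_h$ are all the gates of a depth-$L$ circuit of counting gates of weight at most $B$. With time and a number of tasks polynomial in $B$, $1/\epsilon$ and $1/\beta$, we obtain, with probability at least $1-\beta$, a map $\Psi$ with at most $h$ coordinates for which both statements below hold.*

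*(a) Let a target have labels in $[-1,1]$ and regression function $w^Tz$, with $\|w\|_1\le B$. From $n$ labeled examples one can compute in polynomial time a predictor of expected squared error at most $\epsilon+2h/n$.*

*(b) Let a noiseless target be a disjunction of some of the features. With probability at least $1-\beta$, it can be learned in polynomial time to classification error $\epsilon$ from $O((h\ln(1/\epsilon)+\ln(1/\beta))/\epsilon)$ labeled examples.*

With $L=1$, part (b) says that a DNF formula is efficiently learnable under every distribution, once its terms are among the shared features of a diverse family of tasks.

### 4.2 Networks with one hidden layer

We next keep a shared projection, as in SVD-ASO, and let each task apply its own nonlinearity to the projected coordinates.

**Corollary 5** *Suppose that*

$$f_t(x)=\sum_{u=1}^hv_{t,u}\max(\theta_u^Tx-b_{t,u},\,0),\qquad\|\theta_u\|\le1 .$$

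*Suppose also that each bias $b_{t,u}$ has a density that is at least $1/B$ on $[-2,1]$, and that $\mathbf E[v_tv_t^T\mid b_t]$ is finite and at least $B^{-2}I$. Run the procedure with $d=2$, $r=\infty$ and $\delta=c_0\epsilon^9/B^3$, for a small universal constant $c_0$. With probability at least $1-\beta$, for every $u$ and every $1$-Lipschitz $\gamma:[-1,1]\to[-1,1]$, the function $\gamma(\theta_u^Tx)$ is within squared error $\epsilon$ of a linear function of $\Psi$.*

There is no condition on the angles between the $\theta_u$, and $h$ may exceed $p$. After rescaling $\epsilon$, the corollary covers every target $\sum_u\gamma_u(\theta_u^Tx)$ whose components are bounded by $B$ and $B$-Lipschitz. The number of tasks and the dimension of $\Psi$ are then polynomial in $h$, $B$ and $1/\epsilon$, and do not depend on $p$.

For radial basis functions, the hidden units can be the same in all tasks.

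**Corollary 6** *Suppose that $z=e^{-q(x)}$ is $B$-spanned, where $q$ is a non-negative quadratic polynomial with $|q|\le B$ (the norm being taken with $d=2$). Run the procedure with suitable $d=O(\ln(1/\epsilon))$ and $\delta=(2B)^{-O(\ln(1/\epsilon))}$, which takes quasi-polynomial time. With probability at least $1-\beta$, every such $z$ is within squared error $\epsilon$ of a linear function of $\Psi$.*

## 5. Semi-supervised Learning

Ando and Zhang create auxiliary tasks from unlabeled text by masking a word and predicting it from its context. They explain the benefit on a model with two-word documents, and leave a general theory open. Later analyses use conditional independence between views (Ando and Zhang, 2007; Lee et al., 2021). They need good auxiliary predictors, which can themselves be hard to compute. Corollary 4 gives a guarantee that includes this computation.

An unlabeled example consists of a context $x\in\{0,1\}^p$, with an arbitrary distribution, and a masked word from a vocabulary of size $N$. Suppose that the contexts are divided into $h$ unknown states, each described by a conjunction. The states may, for instance, be the leaves of a decision tree of any depth. Suppose that the word depends on $x$ only through its state. Let $A\in\mathbb R^{N\times h}$ be the unknown matrix whose columns are the word distributions of the states.

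**Corollary 7** *In this model, suppose that $\|Aw\|\ge\sigma\|w\|$ for all $w$, with $\sigma>0$. With time and a number of unlabeled examples polynomial in $p,h,N,1/\sigma,1/\epsilon$ and $1/\beta$, we obtain, with probability at least $1-\beta$, a map $\Psi$ with the following property. Every label in $[-1,1]$ whose conditional mean depends only on the state can be predicted from the context with expected squared error at most $\epsilon+2h/n$, using $n$ labeled examples and polynomial time.*

The two-word example of Ando and Zhang is the case of two states, since membership of a word in a set is a conjunction of negated word indicators. In that example the states are already linear in the input. Here they may depend on interactions of any order.

## 6. Discussions

We have shown that, for several classes of features, diverse tasks with a common input distribution remove a computational obstacle as well as a statistical one. One example shows what each assumption contributes.

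Let the input $(i,x)$ be uniform on $\{0,1\}\times\{0,1\}^{p-1}$, and let $S_0,S_1$ be unknown sets of coordinates of $x$. The $2p$ shared features are

$$z_{i',j}=\mathbf 1\Big[\sum_{l\in S_{i'}}x_l-j+p\,(i-i')=0\Big],\qquad i'\in\{0,1\},\quad 0\le j<p .$$

There are two equally likely types of task. A task of type $i'$ gives weight $(-1)^j/2$ to $z_{i',j}$, and independent random signs to the other $p$ features. Labels are in $\{-1,1\}$. Since $\mathbf E[v_tv_t^T]\succeq I/2$, Corollary 4 applies with $L=1$ and $B=4p$, and every task is an admissible target.

Write $\chi_S(x)=(-1)^{\sum_{l\in S}x_l}$. Learning parity with noise (LPN) asks for $S$, given uniform inputs labeled by $\chi_S$, with each label flipped with probability $1/4$. No polynomial-time algorithm is known (see Blum et al., 2003).

**Proposition 8** *Suppose that LPN has no polynomial-time algorithm. Then no polynomial-time algorithm learns a target of type 0 to squared error $1/100$, even with polynomially many target labels, in any of these cases:*

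1. *There are no auxiliary tasks.*
2. *All auxiliary tasks have type 0, so that they do not span the features.*
3. *Tasks of type 1 have their inputs fixed at the origin, so that there is no common input distribution.*
4. *The auxiliary tasks give random signs to all features, so that (1) holds, but each supplies only one example.*

*Without any hardness assumption, for every function space of dimension at most $2^{p-2}$ chosen before seeing labels, some target of type 0 is at squared distance at least $1/16$ from it.*

By symmetry, the first case shows that no task of this family can be learned efficiently alone. The last statement shows that a single SVD over a fixed feature map of polynomial dimension is not enough.

Some condition on the form of the features is also needed, and it is not enough that they be smooth monotone functions of linear forms. Take the increasing activation $a+\cos(\pi a)/4$, applied to $a=\sum_{l\in S}x_l$. The resulting feature equals $\sum_{l\in S}x_l+\chi_S/4$. It is $p$-spanned by the $p$ equally likely tasks $x_1,\dots,x_{p-1},\chi_S/2$, whose data can be simulated from LPN examples.

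Our results have three limitations:

- The polynomial bounds have large exponents, which grow with the depth, and we report no experiments.
- The output is a feature map, not a list of rules or weights.
- We do not cover ReLU or general threshold units whose biases are the same in all tasks. Whether these can be learned in polynomial time in the present sampling model remains open.

## Appendix A. Analysis of Structure Optimization with Feedback

### Proof of Theorem 2

We work in the larger space $\bar{\mathcal H}=\mathcal H\oplus\ell_2$. The second summand will absorb the sampling error. For operators, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product.

Consider round $j$, and let $n_j$ be the dimension of its feature map $\phi$. Since $\|x\|\le1$ and $\|\Psi_{j-1}\|\le1$, we have $\|\phi\|\le1$. Define

$$C=\mathbf E[\phi\phi^T],\qquad M=\mathbf E[F\phi^T]:\mathbb R^{n_j}\to\mathcal H .$$

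By (2), $K=M^*M$.

Given the earlier rounds, $\hat C-\lambda I$ and $\hat K-\tau I$ are averages of $m$ independent matrices of Frobenius norm at most one, with means $C$ and $K$. The Frobenius distance of such an average from its mean has expectation at most $1/\sqrt m$. It changes by at most $2/m$ when one term changes. By McDiarmid's inequality and a union bound, with probability at least $1-\beta$ we have in every round that is executed

$$\|\hat C-\lambda I-C\|\le\tau,\qquad\|\hat K-\tau I-K\|\le\tau . \tag{4}$$

We assume (4) from now on. For a linear map $W:\mathbb R^{n_j}\to\bar{\mathcal H}$, define its gain

$$G(W)=\mathbf E\|F\|^2-\mathbf E\|F-W\phi\|^2=2\langle M,W\rangle-\operatorname{tr}(WCW^*).$$

Let $\eta=4\tau T/\lambda=\delta^2/8$. We need two lemmas. The first says that each round nearly solves a reduced-rank regression of $F$ on $\phi$.

**Lemma 9** *There is a linear isometry $U_j:\mathbb R^{k_j}\to\bar{\mathcal H}$ with $G(U_j\Theta)\ge s_j-\eta$. Moreover, every $W$ of rank at most $k_j$ satisfies*

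$$s_j\ge G(W)-2\lambda\|W\|_F^2-\eta .$$

**Proof** By (4), $0\preceq\hat K-K\preceq2\tau I$. Choose $E:\mathbb R^{n_j}\to\ell_2$ with $E^*E=\hat K-K$, and let $\tilde M=M+E$. The ranges of $M$ and $E$ are orthogonal, so $\tilde M^*\tilde M=\hat K$. Define

$$\hat G(W)=2\langle\tilde M,W\rangle-\operatorname{tr}(W\hat CW^*)=\|\tilde M\hat C^{-1/2}\|_F^2-\|W\hat C^{1/2}-\tilde M\hat C^{-1/2}\|_F^2 .$$

The leading singular values of $\tilde M\hat C^{-1/2}$ are $\sqrt{\sigma_i}$, with right singular vectors $e_i$. Let the columns of $U_j$ be corresponding orthonormal left singular vectors. By the Eckart–Young theorem, the maximum of $\hat G$ over maps of rank at most $k_j$ equals $s_j$, and it is attained at $U_j\Theta$.

It remains to compare $G$ with $\hat G$. If $W$ has rank at most $k_j\le T$, its trace norm is at most $\sqrt T\|W\|_F$. Hence

$$2|\langle E,W\rangle|\le2\sqrt{2\tau T}\,\|W\|_F\le\tfrac\lambda2\|W\|_F^2+\eta .$$

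Since $\tau\le\lambda/2$, (4) also gives $\tfrac\lambda2I\preceq\hat C-C\preceq\tfrac{3\lambda}2I$. Therefore

$$G(W)-2\lambda\|W\|_F^2-\eta\;\le\;\hat G(W)\;\le\;G(W)+\eta .$$

Both claims follow. ∎

For every completed round, let

$$\hat F_j=U_j\Psi_j,\qquad G_j=\mathbf E\|F\|^2-\mathbf E\|F-\hat F_j\|^2 .$$

Let $U_0$ be the map from the zero space, so that $\hat F_0=0$ and $G_0=0$.

Because $U_j$ is an isometry, $\hat F_j(x)$ is the projection of $U_j\Theta\phi(x)$ onto the unit ball of $\bar{\mathcal H}$. This ball contains $F(x)$, so the projection does not increase the distance to $F(x)$. Thus Lemma 9 gives

$$s_j-\eta\le G_j\le1, \tag{5}$$

and this also holds for $j=0$.

The second lemma says that a correlation between the residual and the new monomials forces progress.

**Lemma 10** *In round $j$, let $R=\mathbf E[(F-\hat F_{j-1})\phi^T]$. Then $\|R\|^2\le s_j-s_{j-1}+\delta^2/2$.*

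**Proof** Let $\rho=\|R\|\le2$, and let $\theta$ be a unit vector with $\|R\theta\|=\rho$. Each coordinate of $\Psi_{j-1}$ is $\sqrt\kappa$ times a coordinate of $\phi$. So $\Psi_{j-1}=S\phi$ for a matrix $S$ with $\|S\|_F^2\le\kappa(T-1)$.

Put $W_0=U_{j-1}S+(R\theta)\theta^T$, which has rank at most $j$. Since $\mathbf E(\theta^T\phi)^2\le1$,

$$\mathbf E\|F-W_0\phi\|^2=\mathbf E\|F-\hat F_{j-1}\|^2-2\rho^2+\rho^2\,\mathbf E(\theta^T\phi)^2\le\mathbf E\|F-\hat F_{j-1}\|^2-\rho^2 .$$

Also $\|W_0\|_F^2\le2\kappa(T-1)+8\le2\kappa T$.

Let $W$ be $W_0$ followed by the orthogonal projection onto the closed span of the vectors $F(x)$. This increases neither the error nor the norm, and $W$ has rank at most $\min(j,r)=k_j$. Lemma 9 and (5) now give

$$s_j\ge G_{j-1}+\rho^2-4\lambda\kappa T-\eta\ge s_{j-1}+\rho^2-4\lambda\kappa T-2\eta .$$

Finally, $4\lambda\kappa T=2\eta=\delta^2/4$. ∎

We can now prove the theorem. If the procedure did not return within $T$ rounds, we would have $s_T>T\delta^2/2\ge2$, contrary to (5). So it returns $\Psi=\Psi_{j-1}$ in some round $j$. The stopping rule and Lemma 10 then give $\|R\|\le\delta$.

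Define $c_g=U_{j-1}^*g$. This is linear in $g$, and $\|c_g\|\le\|g\|$. Write $z=z_g$ and $\hat z=c_g^T\Psi=\langle g,\hat F_{j-1}\rangle$. Then

$$\big\|\mathbf E[(z-\hat z)\phi]\big\|=\|R^*g\|\le\delta B .$$

The function $P-Q\hat z$ is a polynomial of degree at most $d+1$ in $(x,\Psi)$. It can be written as $\theta^T\phi$ with $\|\theta\|\le\sqrt\kappa\,(|P|+B|Q|)$. Hence

$$\mathbf E[(z-\hat z)(P-Q\hat z)]\le\sqrt\kappa\,\delta B^2(|P|+|Q|). \tag{6}$$

At every point we have the identity

$$Q(z-\hat z)^2+Q\Big(\frac PQ-\hat z\Big)^2=Q\Big(z-\frac PQ\Big)^2+2(z-\hat z)(P-Q\hat z).$$

Since $Q\ge1$, the left side is at least $(z-\hat z)^2$. Taking expectations and applying (6) proves (3). ∎

### Proof of Corollary 3

For each gate $z$, fix $g$ with $z=z_g$ and $\|g\|\le B$, and let $\hat z=c_g^T\Psi$. Define

$$\epsilon_L=\epsilon,\qquad\epsilon_{l-1}=\epsilon_l^2/(32B^2).$$

Then $\delta=\epsilon_0/(32B^4)$. We show by induction on $l$ that $\mathbf E(z-\hat z)^2\le\epsilon_l$ for all gates of depth at most $l$. There are no gates of depth zero.

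Consider a gate $z=\mathbf 1[a=0]$ of depth at most $l$. Let $\hat a$ be obtained from $a$ by replacing each earlier gate by its estimate. By Minkowski's inequality,

$$\mathbf E(\hat a-a)^2\le B^2\epsilon_{l-1}.$$

The function $\hat a$ is affine in the rescaled input and in $\Psi$. Its coefficient vector has norm at most $B\max(1,\sqrt p,B)=B^2$.

Take $\Lambda=8/\epsilon_l$, $P=1$ and $Q=1+\Lambda\hat a^2$. There are two cases.

- If $a=0$, then $Q(z-1/Q)^2=(\Lambda\hat a^2)^2/Q\le\Lambda(\hat a-a)^2$.
- If $a\ne0$, then $|a|\ge1$ and $Q(z-1/Q)^2=1/Q$. This is at most $4/\Lambda$ when $|\hat a|\ge1/2$. Otherwise it is at most $1\le4(\hat a-a)^2$.

In both cases $Q(z-P/Q)^2\le\Lambda(\hat a-a)^2+4/\Lambda$. For a gate $\mathbf 1[a\ne0]$ we take $P=Q-1$ and obtain the same bound.

For either kind of gate, $|P|+|Q|\le2(1+\Lambda B^4)\le3\Lambda B^4$. Since $\kappa=27$, inequality (3) gives

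$$\mathbf E(z-\hat z)^2\le\Lambda B^2\epsilon_{l-1}+\frac4\Lambda+32\Lambda B^6\delta\le2\Lambda B^2\epsilon_{l-1}+\frac4\Lambda=\epsilon_l .\qquad∎$$

### Proof of Corollary 4

By Section 2.2 the gates are $B$-spanned and the rank is at most $h$. Apply Corollary 3 with $r=h$ and an accuracy $\epsilon'$ that satisfies the two requirements below.

For (a), require $\epsilon'\le\epsilon/B^2$. Then $w^Tz$ is within squared error $\epsilon$ of a linear function of $\Psi$. We use the following result of Forster and Warmuth (2002). For any distribution on $\mathbb R^h\times[-1,1]$, a polynomial-time estimator based on $n$ examples has expected square loss at most $2h/n$ above that of the best linear function. Applying it to $(\Psi(X),Y)$ proves (a).

For (b), we use the bound of Blumer et al. (1989). For some $n=O((h\ln(1/\epsilon)+\ln(1/\beta))/\epsilon)$, with probability at least $1-\beta/2$, every halfspace in $\mathbb R^h$ that is consistent with $n$ examples has error at most $\epsilon$. Require $\epsilon'\le\beta/(8h^2n)$.

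Let the target be the disjunction of the $z_u$ with $u\in S$. By Markov's inequality, the halfspace $\sum_{u\in S}\hat z_u\ge1/2$ errs with probability at most $4h^2\epsilon'\le\beta/(2n)$. So the sample is linearly separable in $\Psi$ with probability at least $1-\beta/2$, and linear programming finds a consistent halfspace. ∎

### Proof of Corollary 5

Below, $C$ denotes universal constants. Fix $u$. For $s\in(0,1]$ and $a_0\in[-2,2]$, let

$$\psi_{a_0}(a)=\frac1{1+(a-a_0)^2/s^2}.$$

We first show that $\psi_{a_0}(\theta_u^Tx)$ is spanned. Fix a smooth function $\chi$ that vanishes near $-2$ and equals one on $[-1,1]$. Let $\omega=(\chi\psi_{a_0})''$ on $[-2,1]$, and let $\omega=0$ elsewhere. Then $|\omega|\le C/s^2$, and Taylor's formula gives

$$\psi_{a_0}(a)=\int\omega(b)\max(a-b,0)\,db\qquad(|a|\le1).$$

Let $\pi_u$ be the density of $b_{t,u}$, and let $\Sigma_{b_t}=\mathbf E[v_tv_t^T\mid b_t]$. Define

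$$g(t)=(\Sigma_{b_t}^{-1}v_t)_u\;\frac{\omega(b_{t,u})}{\pi_u(b_{t,u})}.$$

Given $b_t$, the product $(\Sigma_{b_t}^{-1}v_t)_u\,v_{t,u'}$ has mean $\mathbf 1[u=u']$. Hence $z_g(x)=\psi_{a_0}(\theta_u^Tx)$. Given $b_t$, the square of $(\Sigma_{b_t}^{-1}v_t)_u$ has mean at most $B^2$. Hence

$$\|g\|^2\le B^2\int_{-2}^1\frac{\omega^2}{\pi_u}\le\frac{CB^3}{s^4}.$$

Apply (3) with $P=1$ and $Q=1+(\theta_u^Tx-a_0)^2/s^2$. The first term on the right vanishes, and $|P|+|Q|\le7/s^2$. So $\psi_{a_0}(\theta_u^Tx)$ is within squared error $C\delta B^3/s^6$ of $c(a_0)^T\Psi$, where $c(a_0)=c_g$ is continuous in $a_0$.

Now extend $\gamma$ to a $1$-Lipschitz function on $\mathbb R$ that is bounded by one and vanishes outside $[-2,2]$. For a standard Cauchy variable $Z$, let

$$\gamma_s(a)=\mathbf E\,\gamma(a+sZ)=\frac1{\pi s}\int_{-2}^2\gamma(a_0)\psi_{a_0}(a)\,da_0 .$$

Then

$$|\gamma_s-\gamma|\le\mathbf E\min(2,s|Z|)\le\sqrt{2s}\;\mathbf E|Z|^{1/2}=2\sqrt s .$$

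Let $c=(\pi s)^{-1}\int_{-2}^2\gamma(a_0)c(a_0)\,da_0$. Minkowski's inequality gives

$$\mathbf E\big(\gamma(\theta_u^TX)-c^T\Psi(X)\big)^2\le8s+C\delta B^3/s^8 .$$

With $s=\epsilon/16$ and $c_0$ small enough, this is at most $\epsilon$. ∎

### Proof of Corollary 6

Let $k=\lceil4\ln(1+2/\epsilon)\rceil$ and $d=2k$. Take $P=1$ and $Q=\sum_{i=0}^kq^i/i!$. If $Z$ is a Poisson variable with mean $q$, then $1-Qz=\Pr[Z>k]$. So

$$Q(z-1/Q)^2=\Pr[Z>k]^2/Q .$$

If $q\le k/4$, then $\Pr[Z>k]\le2^{-k}\,\mathbf E\,2^Z=2^{-k}e^q\le e^{-k/4}$. At $q=k/4$ this also shows that $Q\ge e^{k/4}-1$. Since $Q$ increases with $q$, the same lower bound holds for all $q\ge k/4$.

In both cases the displayed quantity is at most $1/(e^{k/4}-1)\le\epsilon/2$. Finally, $|P|+|Q|\le4B^k$ and $\sqrt\kappa\le3^{k+1}$. So the last term of (3) is at most $\epsilon/2$ for $\delta=\epsilon/(16\cdot3^{k+1}B^{k+2})$. ∎

### Proof of Corollary 7

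Create a task by choosing a word $t$ uniformly from the vocabulary. Take two new unlabeled examples, and label each by whether its masked word is $t$.

Then $f_t=v_t^Tz$, where $z$ is the vector of state indicators and $v_t$ is row $t$ of $A$. Moreover,

$$\mathbf E[v_tv_t^T]=A^TA/N\succeq(\sigma^2/N)I .$$

A target has regression function $w^Tz$ with $\|w\|_1\le h$. Apply Corollary 4(a) with $L=1$ and $B=\max(2p,h,\sqrt N/\sigma)$. ∎

### Proof of Proposition 8

On the half $i=0$, a task of type 0 has regression function $\chi_{S_0}/2$. Its examples there are exactly LPN examples for $S_0$.

In each of the four cases, all other data can be generated without knowing $S_0$. On the half $i=1$ we choose $S_1$ and the signs ourselves. In case 3, the labels of a type 1 task are copies of one random sign. In case 4, the single label of a task is a random sign independent of its input.

A predictor of squared error $1/100$ has squared error at most $1/50$ on the half $i=0$. Its sign there differs from $\chi_{S_0}$ with probability at most $2/25$. Comparing its signs at a random point, and at the same point with bit $l$ flipped, therefore decides whether $l\in S_0$ with probability at least $21/25$. Repetition recovers $S_0$ and solves LPN.

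For the last statement, restrict the function space to the half $i=0$, and let $\Pi$ be the orthogonal projection onto it. The $2^{p-1}$ parities form an orthonormal basis, so

$$\sum_S\|\Pi\chi_S\|^2\le2^{p-2}.$$

Some parity is thus at squared distance at least $1/2$ from the space. The corresponding target is at squared distance at least $\frac12\cdot\frac14\cdot\frac12=\frac1{16}$. ∎
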